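# Samplewise Function Perturbations Beyond Two Classes: Calibration, Collapse, and Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary kernel logistic regression, samplewise perturbation is a margin shift, and a larger radius amplifies both weak signal and label noise. We show that with $k\ge3$ classes this law breaks down at a finite radius. The exactly perturbed cross-entropy is classification-calibrated if and only if the radius is at most $\sqrt6$, whatever the value of $k$. At an explicit radius $\delta_k$, with $\delta_3=\sqrt6$ and $\delta_k=(1+\sqrt2)\log k+O(1)$, the estimator collapses. Below $\delta_k$, ordinary softmax regression with an adjusted ridge and output scale reproduces its leading responses. Above $\delta_k$, the population fit is exactly zero on an explicit polytope of label laws, for every normalized kernel and every ridge. The transition is discontinuous for $k\ge4$. For $k=3$ it passes through a critical point where the response is cubic in the signal and independent of the ridge. Noise is suppressed as well. On a periodic Sobolev kernel of order $m$, the fit to random labels has norm of exact order $n^{-1/2}$, $n^{-2m/(2m+1)}$ and $n^{-m}$ in the three phases. Finally, every label-symmetric perturbation set either acts as an additive margin or causes collapse.

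## 1 Introduction

Per-example variants of sharpness-aware minimization give each observation its own worst-case perturbation of the model (Foret et al., 2021; Zhou et al., 2022). Anonymous (2027) analyzes the exact minimizer of this objective for binary logistic regression with a normalized kernel. There the adversary subtracts a constant from every margin. Weak signals and balanced-label fluctuations grow at every radius, and an ordinary logistic fit with a new ridge and output scale matches both to leading order.

A binary adversary has only one wrong class to promote. With more classes, it can spread its budget over all of them or concentrate on one. At zero logits and radius $\delta$, these two strategies give log-odds against the true class of

$$
\underbrace{\log(k-1)+\delta\sqrt{k/(k-1)}}_{\text{spread}}
\qquad\text{and at least}\qquad
\underbrace{\sqrt2\,\delta}_{\text{concentrated}} .
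$$

The second eventually wins. We ask: *What happens to the learned predictor once the adversary has to choose a rival? Do amplification, matching and consistency survive?*

We answer in four steps. **First**, we write the inner problem as a mean-field spin model over the wrong classes, and find the exact radius at which calibration fails. **Second**, we locate the radius at which the adversary breaks symmetry at zero logits, and compute the signal response below, at and above it. **Third**, we show that a symmetry-breaking adversary cancels label noise, and determine the rate. **Finally**, we classify the perturbation sets for which this happens.

| Phase | Fit to a signal of size $\epsilon$ | Fit to random labels (Sobolev order $m$) |
|---|---|---|
| Regular | order $\epsilon$ | $n^{-1/2}$ |
| Critical ($k=3$, $\delta=\sqrt6$) | order $\epsilon^3$ | $n^{-2m/(2m+1)}$ |
| Collapsed | exactly $0$ | $n^{-m}$ |

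**Contributions.**

- **A universal calibration threshold.** For all $k\ge3$, differentiability and calibration are each equivalent to $\delta\le\sqrt6$.
- **The signal response at every radius.** We find where ridge-and-scale matching ends, a cubic critical law, and the exact set of label laws that the estimator ignores.
- **Noise cancellation and its scope.** We prove a spectral bound for general kernels, matching upper and lower rates for Sobolev kernels, and a dichotomy for symmetric perturbation sets.

## 2 Related Work

**Perturbation objectives.** The closest work is Anonymous (2027), whose model and signal–noise viewpoint we adopt. That paper excludes multiclass losses from its scope. Our Theorem 4 extends its linearization and matching argument; the phenomena in our other theorems do not occur in its setting. Luo et al. (2026) study sharpness-aware updates in logit space for preference optimization. Shen et al. (2026) apply the Fenchel form of log-sum-exp to cross-entropy under feature perturbations and then work with an upper bound. We start from the same identity and analyze the exact maximum. Liu et al. (2020) show that large input perturbations make a constant classifier optimal. In that setting the logit perturbation scales with the weights. Here it does not, and collapse requires a third class.

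**Multiclass calibration.** The link between smoothness, symmetry and calibration is well established (Zhang, 2004; Tewari & Bartlett, 2007). Wang & Scott (2024) and Khurana et al. (2025) give recent general conditions. Our contribution is the exact range of radii for this loss. The Crammer–Singer hinge loss is known to be inconsistent without a majority class (Zhang, 2004; Liu, 2007). That failure set is the large-radius limit of our polytope.

**Spin models, quadrature and sampling limits.** The inner problem resembles the Curie–Weiss–Potts model, whose transition is continuous for two colors and discontinuous for more (Ellis & Wang, 1990). We borrow the standard reduction to one dominant color. Our noise bounds use ideas from quadrature with random nodes (Bach, 2017) and local polynomial reproduction (Krieg & Sonnleitner, 2024). With smooth losses and fixed ridge, kernel estimators have root-$n$ Gaussian limits (Hable, 2012). Our faster rates occur where that smoothness is lost.

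## 3 An Exact Multiclass Model

Let $\mathcal H$ be a real separable RKHS with strongly measurable sections $K_x$ and $K(x,x)=1$. Fix $k\ge3$ and $\tau>0$, and put $r=k-1$. Give $\mathcal H^k$ the norm $\|f\|^2=\sum_j\|f_j\|_{\mathcal H}^2$, and write $|\cdot|$ for the Euclidean norm. For iid data and $\ell_y(z)=\log\sum_je^{z_j}-z_y$, let $\hat f_{n,\delta}$ minimize

$$
Q_n(f)=P_n\sup_{\|\nu\|\le\delta}\ell_Y\big((f+\nu)(X)\big)+\frac\tau2\|f\|^2 .
\tag{1}
$$

The population fit replaces the empirical average $P_n$ by an expectation. For a linear head on unit-norm features, (1) is per-example weight perturbation in Frobenius norm.

Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_y$. Let $\Delta_y=\{p\in\Delta:p_y=0\}$, with center $u_y$. Put $V=\mathbf 1^\perp$ and $\sigma(t)=(1+e^{-t})^{-1}$, and define

$$
H(p)=-\sum_jp_j\log p_j,\qquad N(p)=\sqrt{1+|p|^2},\qquad F=H+\delta N .
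$$

**Proposition 1 (Exact rival reduction).** *The supremum in (1) equals $L_Y(f(X))$, where*

$$
L_y(z)=\log\big(1+e^{\phi_y(z)}\big),\qquad
\phi_y(z)=\max_{p\in\Delta_y}\{\langle p-e_y,z\rangle+F(p)\}.
\tag{2}
$$

*The loss $L_y$ is convex. If $\mathcal M_y(z)$ is the set of maximizers in (2), then*

$$
\partial L_y(z)=\sigma(\phi_y(z))\big(\operatorname{conv}\mathcal M_y(z)-e_y\big).
\tag{3}
$$

*The empirical and population minimizers exist, are unique, and take values in $V$.*

The vector $p$ describes how the adversary weights the rivals. Entropy favors spreading, and $\delta N$ favors concentration. For two classes $\Delta_y$ is a point, so (2) is the margin shift of Anonymous (2027) with radius $\sqrt2\delta$.

## 4 When the Perturbed Loss Is Calibrated

Write $R_\eta=\sum_y\eta_yL_y$. The loss is *classification-calibrated* if, for all $\eta\in\Delta$ and all $j$ with $\eta_j<\max_i\eta_i$,

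$$
\inf\{R_\eta(z):z_j=\max_iz_i\}>\inf_zR_\eta(z).
$$

**Theorem 2 (Universal calibration threshold).** *For every $k\ge3$, the following are equivalent:*

1. *$\delta\le\sqrt6$;*
2. *every $L_y$ is differentiable;*
3. *the loss is classification-calibrated.*

*If $\delta<\sqrt6$ and $z_j=\max_iz_i$, then*

$$
\max_i\eta_i-\eta_j\le4\sqrt{\frac{R_\eta(z)-\inf R_\eta}{1-\delta/\sqrt6}} .
\tag{4}
$$

*If $\delta>\sqrt6$, two full-support label laws with different unique Bayes classes share a minimizer.*

The constant comes from a sharp inequality between the curvatures of $H$ and $N$. Its extremal case has two tied rivals, which explains why $k$ does not appear. The last assertion shows that no other rule for decoding the logits can repair the failure.

## 5 What Happens to a Weak Signal

Weak signals probe the loss near $z=0$, where all $r$ rivals are tied. Define the *collapse radius*

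$$
\delta_k=\inf_{p\in\Delta_y\setminus\{u_y\}}\frac{\log r-H(p)}{N(p)-N(u_y)} .
\tag{5}
$$

We call $\delta<\delta_k$ the **regular** phase and $(k,\delta)=(3,\delta_3)$ the **critical** phase. All other cases form the **collapsed** phase.

For $j\ne y$ and $0<\theta<1$, let $p_\theta=(1-\theta)u_y+\theta e_j$. Its rival weights are $b=(1-\theta)/r$ and $a=b+\theta$. Set

$$
\Psi(\theta)=N(p_\theta)\,\frac{\log(a/b)}{\theta}.
$$

**Proposition 3 (Symmetry breaking).** *We have $\delta_3=\sqrt6$, and $\sqrt6<\delta_k<\sqrt{kr}$ for $k\ge4$. Moreover $\delta_k=(1+\sqrt2)\log k+O(1)$.*

*In the regular and critical phases, $\mathcal M_y(0)=\{u_y\}$. In the collapsed phase, $\operatorname{conv}\mathcal M_y(0)=(1-\theta)u_y+\theta\Delta_y$, where $\theta\in(0,1)$ is the largest root of $\Psi(\theta)=\delta$.*

Let $\mathcal J:\mathcal H\to L^2(P_X)$ be evaluation and $T=\mathcal J^*\mathcal J$, both acting coordinatewise. Let $f_{\epsilon,\delta}$ be the population fit for the conditional label law $\eta(x)=\mathbf 1/k+\epsilon q(x)$, where $q$ is bounded and $V$-valued. Labels are *balanced* when $\epsilon=0$. Put $s=\sigma(\phi_y(0))$ and $\alpha=sk/r$.

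**Theorem 4 (Regular response and matching).** *In the regular phase, $s=\sigma(\log r+\delta\sqrt{k/r})$. Define*

$$
\kappa=\frac sr\left[(1-s)\frac kr+\frac{r-1}{r-\delta\sqrt{r/k}}\right],
\qquad \mathcal D=\alpha(\tau I+\kappa T)^{-1}\mathcal J^* .
\tag{6}
$$

*Then $f_{\epsilon,\delta}=\epsilon\mathcal Dq+O(\epsilon^2)$. For balanced labels, $\sqrt n\hat f_{n,\delta}$ converges weakly in $\mathcal H\otimes V$ to a centered Gaussian with covariance $\mathcal D\mathcal D^*/k$. Ordinary softmax regression with ridge $\tau/(k\kappa)$ and output scale $\alpha/(k\kappa)$ has the same two leading responses.*

*For $\mu>0$, the reciprocal of the modal gain $A_\delta(\mu)=\mu\alpha/(\tau+\mu\kappa)$ is strictly convex in $\delta$, with negative slope at zero. As $\delta\uparrow\delta_k$, the gain has a positive limit if $k\ge4$, while $A_\delta(\mu)\sim6-\sqrt6\,\delta$ if $k=3$.*

The second term of $\kappa$ is absent for two classes. It measures how readily the adversary moves weight between rivals. For three classes it diverges, so every gain first rises and then falls to zero.

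**Theorem 5 (Cubic critical response).** *In the critical phase, let $W(z)=\sum_{i<j}|z_i-z_j|^{4/3}$. As $\epsilon\to0$, $f_{\epsilon,\delta}/\epsilon^3$ converges in $L^{4/3}(P_X;V)$ to the unique minimizer of*

$$
\mathcal E(h)=\mathbb E\big[W(h(X))-12\langle q(X),h(X)\rangle\big]
$$

*over the closure of $\mathcal H\otimes V$ in that space. The limit does not depend on $\tau$, and it is nonzero if $\mathcal J^*q\ne0$.*

If $\mathcal H$ is dense in $L^2(P_X)$, the minimization is pointwise and the kernel drops out too. For $q(x)=\cos x\,(e_1-e_2)$, symmetry then gives the limit $\big(9\cos x/(1+2^{1/3})\big)^3(e_1-e_2)$. The third harmonic, a small correction in the binary theory, now has the same order as the fundamental.

**Theorem 6 (Exact dead zone).** *In the collapsed phase, take $a,b$ at the root $\theta$ of Proposition 3. Zero minimizes $R_\eta$ if and only if $\eta$ lies in*

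$$
\mathcal Z_\delta=\Big\{\eta\in\Delta:\ \frac b{1+b}\le\eta_j\le\frac a{1+a}\ \text{ for all }j\Big\}.
\tag{7}
$$

*This set is a neighborhood of $\mathbf 1/k$ in $\Delta$. If $\eta(X)\in\mathcal Z_\delta$ almost surely, the population fit is zero for every kernel and ridge. The converse holds when $\mathcal H$ is dense in $L^2(P_X)$.*

**The ignored signals need not be weak.** Evaluating the scalar formulas for ten classes gives $\delta_{10}\approx5.60$. At that radius the dead zone jumps from a single point to approximately $0.028\le\eta_j\le0.43$. As $\delta\to\infty$, the bounds in (7) tend to $0$ and $1/2$. No ridge and nonzero output scale can reproduce this behavior, because the ordinary fit is nonzero whenever $\mathcal J^*(\eta-\mathbf 1/k)\ne0$.

## 6 Sampling Noise and the Role of Geometry

In the collapsed phase, each observation has several optimal adversaries at $f=0$. They can be mixed so that the gradients of different observations nearly cancel.

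Let $\varphi_1,\dots,\varphi_d$ be orthonormal eigenfunctions of $\mathcal J\mathcal J^*$ with positive eigenvalues $\mu_1,\dots,\mu_d$. Put

$$
\Lambda=\operatorname{ess\,sup}\sum_{j\le d}\varphi_j^2\le\frac1{\min_{j\le d}\mu_j},
\qquad t_d=1-\sum_{j\le d}\mu_j .
$$

Since $\operatorname{tr}T=1$, the number $t_d$ is the remaining spectral mass.

**Theorem 7 (Noise cancellation).** *Suppose labels are balanced. Let $B=1$ in the critical phase and $B=0$ in the collapsed phase. There are $c,C>0$, depending only on $k,\delta$, and an event $\Omega$ with $\mathbb P(\Omega^c)\le Cne^{-cn/\Lambda}$, such that*

$$
\mathbb E\big[\|\hat f_{n,\delta}\|^2\mathbf 1_\Omega\big]
\le C\Big(\frac{t_d}{\tau^2n}+\frac{B\Lambda^2}{\tau n^2}\Big).
\tag{8}
$$

*In both phases, $\sqrt n\hat f_{n,\delta}\to0$ in probability for every kernel. In the collapsed phase with $T$ of finite rank, $\hat f_{n,\delta}=0$ outside an event of exponentially small probability.*

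Write $Z_n\asymp_pa_n$ when both $Z_n/a_n$ and $a_n/Z_n$ are $O_p(1)$.

**Theorem 8 (Exact rates).** *Let $X$ be uniform on the circle and let labels be balanced. Suppose $K(x,x')=\mu_0+2\sum_{j\ge1}\mu_j\cos j(x-x')$, where $\mu_j\asymp(1+j)^{-2m}$ for an integer $m\ge1$. Then*

$$
\|\hat f_{n,\delta}\|\asymp_p
\begin{cases}
n^{-1/2}&\text{in the regular phase},\\
n^{-2m/(2m+1)}&\text{in the critical phase},\\
n^{-m}&\text{in the collapsed phase}.
\end{cases}
$$

The periodic kernel in the experiments of Anonymous (2027) has $m=2$. Its three rates are $n^{-1/2}$, $n^{-4/5}$ and $n^{-2}$.

**Can another perturbation set avoid collapse?** Let $\mathcal B\subset\mathbb R^k$ be nonempty, compact and invariant under permutations. Let $h_{\mathcal B}$ be its support function, and consider $L_y(z)=\max_{v\in\delta\mathcal B}\ell_y(z+v)$. For $j\ne y$, put $\omega=h_{\mathcal B}(e_j-e_y)-h_{\mathcal B}(u_y-e_y)$.

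**Proposition 9 (Margin or collapse).** *We have $\omega\ge0$.*

- *If $\omega=0$, then $L_y(z)=\ell_y\big(z-\delta h_{\mathcal B}(e_j-e_y)e_y\big)$, and this loss is calibrated at every radius.*
- *If $\omega>0$ and $\delta>(\log r)/\omega$, then zero minimizes $R_\eta$ for all $\eta$ near $\mathbf 1/k$. The collapsed-phase conclusions of Theorems 7 and 8 hold, with constants also depending on $\mathcal B$.*

The first case is the additive-margin softmax loss (Wang et al., 2018). Bounding the $\ell_\varrho$ norm of $(\|\nu_j\|_{\mathcal H})_j$ makes $\mathcal B$ the $\ell_\varrho$ ball. This gives an additive margin for $\varrho\in\{1,\infty\}$ and collapse for every $1<\varrho<\infty$.

## 7 Discussion and Conclusion

With at least three classes, ridge-and-scale matching has an exact end point. Beyond it, samplewise perturbation discards sampling noise together with an open set of informative label laws. Calibration is lost earlier when $k\ge4$, because a tie among three leading classes already creates a kink once $\delta>\sqrt6$.

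These results concern exact inner maxima and fixed ridge, and we report no experiments. After conversion of units, the thresholds exceed the radii used in the experiments of Anonymous (2027). At zero logits, gradient ascent started from the zero perturbation stays symmetric among the rivals. One-step approximations therefore miss the symmetry-breaking maximizers, and their response needs a separate analysis.

# Appendix

| Main-text result | Proof |
|---|---|
| Proposition 1, Theorem 2 | Appendix A |
| Proposition 3, Theorems 4–6 | Appendix B |
| Theorems 7–8 | Appendix C |
| Proposition 9 | Appendix D |

Throughout, put

$$
\xi_y=e_y-\mathbf 1/k,\qquad g_y=s(u_y-e_y)=-\alpha\xi_y,\qquad U_y=\{v\in V:v_y=0\},
$$

and let $\Pi_y$ be the orthogonal projection onto $U_y$. An operator on $V$ that commutes with permutations is a scalar. Taking traces, a uniform label $Y$ therefore satisfies

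$$
\mathbb E\,\xi_Y=0,\qquad \mathbb E\,\xi_Y\xi_Y^\top=\tfrac1kI_V,\qquad \mathbb E\,\Pi_Y=\tfrac{r-1}rI_V .
\tag{9}
$$

## A The exact loss and its calibration

### A.1 Proof of Proposition 1

The reproducing property gives $|\nu(x)|\le\|\nu\|$, and $\nu=vK_x$ has norm $|v|$ and value $v$ at $x$. So $\nu(x)$ ranges over the Euclidean ball of radius $\delta$. Next,

$$
\ell_y(z)=\log\Big(1+\sum_{j\ne y}e^{z_j-z_y}\Big),\qquad
\log\sum_{j\ne y}e^{z_j-z_y}=\max_{p\in\Delta_y}\{\langle p-e_y,z\rangle+H(p)\}.
$$

Exchanging the two maxima and using $|p-e_y|=N(p)$ gives (2). Danskin's theorem and the chain rule give (3). In particular, $L_y$ is $\sqrt2$-Lipschitz.

Both objectives are continuous and strongly convex, so each has a unique minimizer. The loss is invariant under adding multiples of $\mathbf 1$, so the ridge forces values in $V$. ∎

We record two further facts. Every $p\in\mathcal M_y(z)$ is positive on all rivals, because entropy has infinite inward slope at the boundary. Also, $L_y$ is strictly convex on $V$, being an attained maximum of strictly convex functions.

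### A.2 A sharp curvature inequality

**Lemma A.1.** *Let $p\in\Delta_y$, and let $0\ne v\in U_y$ be supported in the support of $p$. Then $A=\sum_{p_j>0}v_j^2/p_j$ satisfies*

$$
A\ge2|v|^2,\qquad A\,N(p)\ge\sqrt6\,|v|^2 .
$$

*The second inequality is strict unless $p$ is the midpoint of an edge.*

*Proof.* Normalize so that $\sum_j|v_j|=2$. Since $\sum_jv_j=0$, we have $|v_j|\le1$, and hence $S=|v|^2\le2$. Cauchy–Schwarz gives $A\ge4\ge2S$. Hölder's inequality gives

$$
A^2|p|^2\ge\Big(\sum_j|v_j|^{4/3}\Big)^3\ge S^3 .
$$

Therefore

$$
A^2N(p)^2-6S^2\ge16+S^3-6S^2=(2-S)(8+4S-S^2)\ge0 .
$$

Equality requires $S=2$ and $A=4$. These force $|v_j|\in\{0,1\}$ and $p_j=|v_j|/2$. ∎

Along such a direction,

$$
D^2F(p)[v,v]=-A+\delta\Big(\frac{|v|^2}{N(p)}-\frac{\langle p,v\rangle^2}{N(p)^3}\Big).
\tag{10}
$$

For $\delta<\sqrt6$, the lemma shows that $F$ is $2(1-\delta/\sqrt6)$-strongly concave. For $\delta=\sqrt6$, (10) is negative except at finitely many $p$, so $F$ is strictly concave.

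### A.3 Proof of Theorem 2 for $\delta\le\sqrt6$

Strict concavity makes the maximizer unique, so $L_y$ is differentiable. If $p,p'$ are the maximizers at $z,z'$, comparing each with their midpoint gives

$$
F\Big(\frac{p+p'}2\Big)-\frac{F(p)+F(p')}2\le\frac14\langle p-p',z-z'\rangle .
$$

By compactness, the left side is bounded away from zero whenever $|p-p'|$ is. Hence the maximizer and $\nabla L_y$ are uniformly continuous in $z$.

Suppose $\eta_i>\eta_j$ and $z_j\ge z_i$. Write $\eta=\eta'+(\eta_i-\eta_j)e_i$. The function $R_{\eta'}$ is convex, differentiable and invariant under swapping $z_i$ and $z_j$. Thus $(\partial_j-\partial_i)R_{\eta'}(z)\ge0$.

Choosing $p=e_j$ in (2) shows that $\phi_i(z)\ge0$. By (3), $(\partial_j-\partial_i)L_i(z)\ge1/2$. Consequently

$$
(\partial_j-\partial_i)R_\eta(z)\ge(\eta_i-\eta_j)/2 .
\tag{11}
$$

By uniform continuity, a fixed small step along $e_i-e_j$ lowers $R_\eta$ by a fixed positive amount from every such $z$. This proves calibration.

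For $\delta<\sqrt6$, strong concavity makes $\nabla\phi_y$ Lipschitz with constant $1/(2(1-\delta/\sqrt6))$. Since $\sigma'\le1/4$ and $|\nabla\phi_y|^2\le2$, the gradient $\nabla R_\eta$ is Lipschitz with constant $(1-\delta/\sqrt6)^{-1}$. A gradient step gives

$$
R_\eta(z)-\inf R_\eta\ge\tfrac12(1-\delta/\sqrt6)\,|\nabla R_\eta(z)|^2 .
$$

Together with (11), this proves (4). ∎

### A.4 Proof of Theorem 2 for $\delta>\sqrt6$

**A kink.** At $p=(e_2+e_3)/2$ and $v=e_2-e_3$, (10) equals $4(\delta/\sqrt6-1)>0$. So the midpoint does not maximize $F$ on the edge $[e_2,e_3]$.

Take $z=(0,0,0,-t,\dots,-t)$, which is zero when $k=3$. As $t\to\infty$, all limit points of $\mathcal M_1(z)$ maximize $F$ on that edge. Fix $t>0$ so large that some maximizer has $p_2\ne p_3$. Swapping these coordinates gives another maximizer. Thus

$$
\gamma_1\pm c(e_2-e_3)\in\partial L_1(z)
$$

for some $c>0$ and some $\gamma_1$ with equal second and third coordinates. In particular, $L_1$ is not differentiable.

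**A law for which $z$ is optimal.** Obtain $\gamma_2,\gamma_3$ from $\gamma_1$ by permuting the first three classes. For $y>3$, choose by averaging a subgradient $\gamma_y\in\partial L_y(z)$ that is invariant under these permutations.

The matrix with rows $\gamma_y$ has zero row sums and positive off-diagonal entries. It generates an irreducible Markov chain. Its unique stationary law $\eta^0$ has full support and satisfies $\sum_y\eta^0_y\gamma_y=0$. So $z$ minimizes $R_{\eta^0}$, and uniqueness of the stationary law gives $\eta^0_1=\eta^0_2=\eta^0_3$.

For $j>3$, let $z'$ be $z$ with coordinates $1$ and $j$ swapped. Strict convexity gives

$$
0<R_{\eta^0}(z')-R_{\eta^0}(z)=(\eta_1^0-\eta_j^0)\big(L_1(z')-L_1(z)\big).
$$

Since $L_1(z')\ge L_1(z)$, we get $\eta^0_1>\eta^0_j$.

**Nearby laws with the same minimizer.** Let $U$ consist of the vectors in $V$ supported on the first three classes. Take $\eta=\eta^0+w$ with $w\in U$. By symmetry, $\sum_y\eta_y\gamma_y=\sum_yw_y\gamma_y$ lies in $U$, and it is $O(|w|)$.

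The three kink directions $e_2-e_3$, $e_1-e_3$ and $e_1-e_2$ span $U$. They can therefore cancel this vector when $w$ is small, giving $0\in\partial R_\eta(z)$. Small positive and negative multiples of $e_1-e_2$ give laws with unique Bayes classes $1$ and $2$. Both have minimizer $z$, so calibration fails. ∎

## B Signal response in the three phases

### B.1 Proof of Proposition 3

**Shape of the maximizers.** Let $p$ maximize $F$, and put $\beta=\delta/N(p)$. Stationarity says that $\beta p_j-\log p_j$ is the same for all rivals. If $p\ne u_y$, its rival weights therefore take two values $b<1/\beta<a$.

If $p_i=p_j=a$ with $i\neq j$, then (10) along $e_i-e_j$ equals $2(\beta-1/a)>0$, which is impossible. Hence $p=p_\theta$ for some rival and some $\theta\in(0,1)$.

**A convex scalar equation.** We have $N(p_\theta)^2=(k+(r-1)\theta^2)/r$, which is strictly log-convex on $[0,1]$. Also

$$
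\frac{\log(a/b)}\theta=\int_0^1\frac{dt}{1/r+(t-1/r)\theta}
$$

is an integral of log-convex functions, and so is log-convex. Thus $\Psi$ is strictly convex on $[0,1)$, with

$$
\Psi(0)=\sqrt{kr},\qquad \frac{\Psi'(0)}{\Psi(0)}=1-\frac r2,\qquad \Psi(1^-)=\infty .
$$

Direct differentiation gives

$$
\frac{d}{d\theta}F(p_\theta)=(\delta-\Psi(\theta))\frac{d}{d\theta}N(p_\theta).
\tag{12}
$$

So the only possible local maximum in $(0,1)$ is the largest root of $\Psi=\delta$.

**The threshold.** By (5), $u_y$ is the unique maximizer for $\delta<\delta_k$, and is not a maximizer for $\delta>\delta_k$. The infimum in (5) can therefore be restricted to the vectors $p_\theta$. By (12), the ratio at $p_\theta$ is a weighted average of $\Psi$ over $(0,\theta)$.

If $r=2$, then $\Psi$ is strictly increasing. Thus $\delta_3=\Psi(0)=\sqrt6$, and $u_y$ remains the only maximizer at that radius.

If $r\ge3$, then $\Psi'(0)<0$. The infimum is below $\Psi(0)$ and is attained at a positive $\theta$. So a nonuniform maximizer already exists at $\delta_k$, and Appendix A.2 forces $\delta_k>\sqrt6$.

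In every collapsed case, the nonuniform maximizers are the $r$ vectors $p_\theta$. Their convex hull is as stated and contains $u_y$.

**Growth in $k$.** Testing (5) at a vertex gives

$$
\delta_k\le\frac{\log r}{\sqrt2-\sqrt{1+1/r}}=(1+\sqrt2)\log r+o(1).
$$

The optimal $\theta$ satisfies $\delta_k=\Psi(\theta)\ge\log(1+r\theta)/\theta$. If $\theta\le1/3$, this is at least $3\log(1+r/3)$, which contradicts the upper bound for large $r$. So $\theta>1/3$ for large $r$.

Finally, $H(p_\theta)\le\log2+(1-\theta)\log r$, and convexity gives $N(p_\theta)-N(u_y)\le\theta(\sqrt2-1)$. Hence $\delta_k\ge(1+\sqrt2)(\log r-3\log2)$ for large $r$. ∎

### B.2 Proof of Theorem 4

Put $\beta=\delta\sqrt{r/k}$, which is less than $r$ by Proposition 3. The Hessian of $F$ at its unique maximizer $u_y$ is $-(r-\beta)$ on $U_y$. By compactness and the implicit function theorem, $\phi_y$ is smooth near zero. Moreover

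$$
\nabla L_y(0)=g_y,\qquad
\nabla^2L_y(0)=s(1-s)(u_y-e_y)(u_y-e_y)^\top+\frac s{r-\beta}\Pi_y .
$$

Taking traces shows that the average Hessian over $y$ is $\kappa I_V$.

We now follow the binary argument of Anonymous (2027). Strong convexity bounds the norm of a minimizer by $\tau^{-1}$ times the gradient norm at zero. So $\|f_{\epsilon,\delta}\|=O(\epsilon)$, and $\|\hat f_{n,\delta}\|=O_p(n^{-1/2})$ for balanced labels. These norms dominate the supremum norm, so the local expansion of the loss applies. The empirical Hessian at zero differs from its mean by $O_p(n^{-1/2})$ in Hilbert–Schmidt norm. The optimality equations become

$$
(\tau I+\kappa T)f_{\epsilon,\delta}=\alpha\epsilon\mathcal J^*q+O(\epsilon^2),\qquad
(\tau I+\kappa T)\hat f_{n,\delta}=\alpha P_n[\xi_YK_X]+O_p(n^{-1}).
$$

The Hilbert-space central limit theorem and (9) give the Gaussian limit. At radius zero, $\alpha=1$ and $\kappa=1/k$, and substitution gives the matching claim.

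For the gain, write

$$
\frac1{A_\delta(\mu)}=\frac{\tau r}{\mu k}\big(1+e^{-\phi_y(0)}\big)+\frac1k\Big[(1-s)\frac kr+\frac{r-1}{r-\beta}\Big].
$$

Here $\phi_y(0)$ is positive and affine in $\delta$. So the first term is strictly convex and decreasing, and the bracket is convex. The bracket has slope $-1/(r\sqrt{kr})$ at zero.

For $k\ge4$, $r-\beta$ stays bounded away from zero up to $\delta_k$. For $k=3$, we get $A_\delta(\mu)\sim3(2-\beta)=6-\sqrt6\,\delta$. ∎

### B.3 Proof of Theorem 5

Give the two rivals $i,j$ of $y$ the weights $(1\pm\theta)/2$, with $\theta\in[-1,1]$. At $\delta=\sqrt6$,

$$
F=\log2-\frac{\theta^2}2-\frac{\theta^4}{12}+3\sqrt{1+\theta^2/3}+O(\theta^6)
=F(u_y)-\frac{\theta^4}8+O(\theta^6).
\tag{13}
$$

Since $u_y$ is the unique maximizer, $F\le F(u_y)-c\theta^4$ on the whole interval. With $w=z_i-z_j$, the maximizer of $F+\theta w/2$ is therefore $O(|w|^{1/3})$. Also $\max_\theta(\theta w/2-\theta^4/8)=\frac38|w|^{4/3}$. It follows that

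$$
L_y(z)=L_y(0)+\langle g_y,z\rangle+\tfrac{3s}8|z_i-z_j|^{4/3}+O(|z|^2).
\tag{14}
$$

As $\alpha=3s/2$, for small $z\in V$ we obtain, uniformly in $x$,

$$
R_{\eta(x)}(z)-R_{\eta(x)}(0)=\tfrac s8\big[W(z)-12\epsilon\langle q(x),z\rangle\big]+O\big(|\epsilon||z|^{4/3}+|z|^2\big).
$$

On $V$, we have $W(z)\asymp|z|^{4/3}$. Strong convexity again gives $\|f_{\epsilon,\delta}\|_\infty=O(\epsilon)$.

Put $h_\epsilon=f_{\epsilon,\delta}/\epsilon^3$. Compare the objective at $f_{\epsilon,\delta}$ with its value at $\epsilon^3h$, for a fixed $h\in\mathcal H\otimes V$. The ridge term of the competitor is $O(\epsilon^6)$, and that of the minimizer is nonnegative. Dividing by $s\epsilon^4/8$ gives

$$
\mathcal E(h_\epsilon)-o(1)\,\mathbb EW(h_\epsilon)\le\mathcal E(h)+o(1).
$$

The choice $h=0$ shows that $h_\epsilon$ is bounded in $L^{4/3}$. Varying $h$ then shows that $\mathcal E(h_\epsilon)$ tends to the infimum over the closure.

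The norm $(\mathbb EW(h))^{3/4}$ is uniformly convex, since taking pairwise differences embeds it isometrically in an $L^{4/3}$ space. So $\mathcal E$ has a unique minimizer, and $h_\epsilon$ converges weakly to it. The linear part of $\mathcal E$ converges, hence so do the norms. Uniform convexity gives strong convergence.

If $\mathcal J^*q\ne0$, then $\mathcal E(th)<0$ for a suitable $h$ and small $t>0$. The limit is then nonzero. ∎

### B.4 Proof of Theorem 6

By (3) and Proposition 3, $0\in\partial R_\eta(0)$ exactly when there are $\pi^y\in\Delta_y$ with

$$
\sum_y\eta_y\pi^y_j=\zeta_j:=\frac{\eta_j-b(1-\eta_j)}\theta\qquad\text{for all }j .
$$

The numbers $\zeta_j$ sum to one. The condition thus says that $\zeta\ge0$ and that $\eta,\zeta$ have a coupling with no mass on the diagonal.

Apply the weighted form of Hall's theorem. Any two rows can reach every column, so only single rows impose a constraint. The coupling therefore exists exactly when $\eta_j\le1-\zeta_j$ for all $j$. The two conditions together read

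$$
b(1-\eta_j)\le\eta_j\le a(1-\eta_j),
$$

which is (7). Since $b<1/r<a$, both inequalities are strict at $\mathbf 1/k$.

If $\eta(X)\in\mathcal Z_\delta$ almost surely, zero minimizes both the conditional risk and the ridge term.

Conversely, suppose the population fit is zero. Comparing with $tf$, letting $t\downarrow0$ and using convexity shows that zero minimizes the unpenalized risk on $\mathcal H^k$. By density and Lipschitz continuity, it does so on $L^2(P_X;\mathbb R^k)$. Testing $z\mathbf 1_A$, for rational $z$ and measurable $A$, shows that zero minimizes $R_{\eta(X)}$ almost surely. ∎

## C Noise cancellation and exact rates

Labels are balanced in this appendix. We abbreviate $\hat f=\hat f_{n,\delta}$ and put $\Gamma=Q_n(0)-Q_n(\hat f)\ge0$.

### C.1 A dual certificate

In the critical and collapsed phases, there is $\rho>0$ such that

$$
L_y(z)\ge L_y(0)+\langle g_y+v,z\rangle-CB|v|^4
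\qquad(z\in\mathbb R^k,\ v\in U_y,\ |v|\le\rho).
\tag{15}
$$

Indeed, convexity gives $L_y(z)-L_y(0)\ge s(\phi_y(z)-\phi_y(0))$. In the collapsed phase, $u_y+v/s\in\operatorname{conv}\mathcal M_y(0)$ for small $v$. In the critical phase, insert this point in (2) and use (13).

Call $v_1,\dots,v_n$ *admissible* if $v_i\in U_{Y_i}$ and $|v_i|\le\rho$. Put $G=n^{-1}\sum_i(g_{Y_i}+v_i)K_{X_i}$. Averaging (15) at $z=\hat f(X_i)$ gives

$$
\Gamma+\frac\tau2\|\hat f\|^2\le\|G\|\,\|\hat f\|+\frac{CB}n\sum_i|v_i|^4 .
\tag{16}
$$

**Lemma C.1 (Cancelling finitely many modes).** *Let $\varphi(X)\in\mathbb R^d$ satisfy $\mathbb E\varphi\varphi^\top=I$ and $|\varphi|^2\le\Lambda$, and let $n\ge\max(2,\Lambda)$. There are random $v_i\in U_{Y_i}$ with the following properties.*

1. *With probability at least $1-Cne^{-cn/\Lambda}$, they are admissible and $\sum_i\varphi(X_i)\otimes(g_{Y_i}+v_i)=0$.*
2. *$\mathbb E|v_i|^4\le C(\Lambda/n)^2$.*
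3. *If $\psi(X)$ is a square-integrable Hilbert-valued variable with $\mathbb E[\varphi_j\psi]=0$ for all $j$, then*
$$
\mathbb E\Big\|\sum_i\psi(X_i)\otimes(g_{Y_i}+v_i)\Big\|^2\le Cn\,\mathbb E\|\psi\|^2 .
$$

*Proof.* Split the indices into sets $I,I'$, each of size at least $n/3$. We use $I$ to cancel the noise from $I'$, and then repeat with the roles exchanged. Define $\Phi_i:V\to\mathbb R^d\otimes V$ by $\Phi_iv=\varphi(X_i)\otimes v$, and set

$$
S=\sum_{i\in I}\Phi_i\Pi_{Y_i}\Phi_i^\top,\qquad w=\sum_{j\in I'}\Phi_jg_{Y_j}.
$$

By (9), $\mathbb ES\succeq n/6$. The vector $w$ is centered, has covariance $\preceq Cn$, and is independent of the observations in $I$.

We use the matrix Chernoff bound (Tropp, 2012). For a sum of independent positive semidefinite $D\times D$ matrices of norm at most $\Lambda$, with total mean $\succeq\mu$, the probability that $\lambda_{\min}\le\mu/2$ is at most $De^{-\mu/(8\Lambda)}$. Here $D=rd\le r\Lambda\le rn$. So $S\succeq n/12$ except with probability at most $rne^{-n/(48\Lambda)}$.

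On this event, put

$$
v_i=-\Pi_{Y_i}\Phi_i^\top S^{-1}w\qquad(i\in I),
$$

so that $\sum_{i\in I}\Phi_iv_i=-w$. Off this event, put $v_i=0$.

Condition on the observations in $I$. Each $v_i$ is then a sum of independent centered vectors of norm at most $C\Lambda/n$, with total variance at most $C\Lambda/n$. This gives the fourth-moment bound. Coordinatewise Bernstein inequalities give $\mathbb P(|v_i|>\rho)\le Ce^{-cn/\Lambda}$. A union bound over both halves proves the first claim.

For the third claim, the terms $\psi(X_i)\otimes g_{Y_i}$ are independent and centered, so they contribute at most $Cn\mathbb E\|\psi\|^2$. The correction from $I$ is either zero or $-MS^{-1}w$, where

$$
M=\sum_{i\in I}\psi(X_i)\varphi(X_i)^\top\otimes\Pi_{Y_i}.
$$

Its summands are independent and centered, so $\mathbb E\|M\|_{\rm HS}^2\le nr\Lambda\mathbb E\|\psi\|^2$. By independence of $w$, the correction has second moment at most

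$$
Cn\cdot n^{-2}\,\mathbb E\|M\|^2_{\rm HS}\le C\Lambda\,\mathbb E\|\psi\|^2 .
$$

The other half is identical, and $\Lambda\le n$. ∎

### C.2 Proof of Theorem 7

If $n<\max(2,\Lambda)$, take $\Omega$ empty and enlarge $C$. Otherwise apply Lemma C.1 to $(\varphi_1,\dots,\varphi_d)$, and let $\Omega$ be the event in its first claim.

Let $\psi(x)$ be the component of $K_x$ orthogonal to the corresponding eigenvectors of $T$. Then $\mathbb E[\varphi_j\psi]=0$ and $\mathbb E\|\psi\|^2=t_d$. On $\Omega$, only $\psi$ contributes to $G$. Hence

$$
\mathbb E[\|G\|^2\mathbf 1_\Omega]\le Ct_d/n .
\tag{17}
$$

Insert $\|G\|\|\hat f\|\le\tau\|\hat f\|^2/4+\|G\|^2/\tau$ into (16). Together with (17) and the fourth-moment bound, this gives (8).

Letting first $n\to\infty$ and then $t_d\to0$ gives $\sqrt n\hat f\to0$ in probability. If $T$ has finite rank, take all its modes, so that $t_d=0$. ∎

### C.3 Proof of Theorem 8

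The regular case follows from Theorem 4, since the Gaussian limit is almost surely nonzero. In the other cases we use the norm equivalence $\|f\|^2\asymp\|f\|_{L^2}^2+\|f^{(m)}\|_{L^2}^2$. Constants may now also depend on $K$ and $\tau$.

**Collapsed phase: upper bound.** The bound (8) would lose a logarithm, so we cancel the noise locally. Identify the circle with an interval. For a dyadic subinterval $I$, let $|I|$ be its probability and $n_I$ the number of observations in it.

Call $I$ *good* if $n|I|\ge1$ and there are admissible $v_i$ with

$$
\sum_{X_i\in I}P(X_i)(g_{Y_i}+v_i)=0\quad\text{for every polynomial $P$ of degree below $m$}.
$$

Condition on which observations fall in $I$, and apply Lemma C.1 to the orthonormal Legendre polynomials on $I$, for which $\Lambda=m^2$. Cancellation fails with probability at most $Ce^{-cn_I}$. Averaging over the binomial variable $n_I$ gives

$$
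\mathbb P(I\text{ is not good})\le Ce^{-cn|I|}.
$$

For $C$ large, this also covers $n|I|<1$.

With probability tending to one, the whole interval is good. Starting there, split an interval whenever both of its children are good. The process ends in a partition into good intervals, each with a child that is not good. Choose the $v_i$ separately on each piece.

On a piece $I$, a function $f$ differs from its Taylor polynomial of degree $m-1$ by at most $C|I|^{m-1/2}\|f^{(m)}\|_{L^2(I)}$. Cauchy–Schwarz over the pieces gives

$$
\|G\|^2\le C\sum_{I:\,n|I|\ge1}\Big(\frac{n_I}n\Big)^2|I|^{2m-1}\,\mathbf 1\{\text{a child of $I$ is not good}\},
$$

where we have enlarged the sum to all dyadic intervals with $n|I|\ge1$. For these intervals, $\mathbb En_I^4\le C(n|I|)^4$. By Cauchy–Schwarz, the expectation of the right side is at most

$$
C\sum_{l:\,2^l\le n}2^{-2ml}e^{-cn2^{-l}}\le Cn^{-2m}.
$$

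So $\|G\|=O_p(n^{-m})$, and (16) gives $\|\hat f\|\le2\|G\|/\tau$.

**Collapsed phase: lower bound.** Call $X_i$ *isolated* if no other input lies within distance $2/n$. The expected number of isolated points is at least $cn$. Moving one input changes this number by a bounded amount, so its variance is $O(n)$ by the Efron–Stein inequality. A fixed fraction of the points is therefore isolated, with probability tending to one.

Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Put

$$
h(x)=\sum_{i\text{ isolated}}\chi\big(n(x-X_i)\big)\xi_{Y_i}.
$$

The supports are disjoint, so $\|h\|^2\le Cn^{2m}$. The function $h$ vanishes at every input that is not isolated. By (2), $\phi_y(t\xi_y)=\phi_y(0)-t$, and hence $L_y(t\xi_y)\le L_y(0)-st+t^2/8$. Thus

$$
\Gamma\ge Q_n(0)-Q_n(th)\ge ct-Ct^2n^{2m}\qquad(t>0).
$$

Optimizing over $t$ gives $\Gamma\ge c'n^{-2m}$. By (16), $\|G\|\|\hat f\|\ge\Gamma$. Since $\|G\|=O_p(n^{-m})$, the lower bound follows.

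**Critical phase: upper bound.** Let $M=\lceil n^{1/(2m+1)}\rceil$ and $a_n=M/n$, so that $M^{2m}\asymp1/a_n$. For a fixed $\varepsilon\in(0,1]$, use all Fourier modes of frequency at most $\varepsilon M$. For large $n$, we have $\Lambda\le3\varepsilon M$ and $t_d/n\le C_\varepsilon a_n^2$. Theorem 7 gives $\|\hat f\|=O_p(a_n)$.

For later use, the same certificate satisfies

$$
\|G\|=O_p(a_n),\qquad \mathbb E\,\frac1n\sum_i|v_i|^4\le C\varepsilon^2a_n^2,
\tag{18}
$$

with $C$ independent of $\varepsilon$.

**Critical phase: lower bound.** Split the circle into $M$ equal arcs. On each arc $I$, place a rescaled copy $\chi_I$ of a fixed nonzero smooth bump. Set

$$
S_I=\sum_i\chi_I(X_i)\langle g_{Y_i},\xi_1\rangle,\qquad
h=-\sum_I\operatorname{sign}(S_I)\,\chi_I\,\xi_1 .
$$

Each $S_I$ is a centered iid sum with $\mathbb ES_I^2\asymp n/M$ and $\mathbb ES_I^4\le C(n/M)^2$. Hölder's inequality gives $\mathbb E|S_I|\ge c\sqrt{n/M}$. By Efron–Stein, $\sum_I|S_I|$ has variance $O(n)$. Hence, with probability tending to one,

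$$
P_n\langle g_Y,h(X)\rangle=-\frac1n\sum_I|S_I|\le-c\sqrt{a_n}.
$$

Also $\|h\|_\infty\le C$ and $\|h\|^2\le C/a_n$. For small $t>0$, (14) now yields

$$
\Gamma\ge ct\sqrt{a_n}-Ct^{4/3}-Ct^2/a_n .
$$

Taking $t$ to be a small constant times $a_n^{3/2}$ gives $\Gamma\ge c_0a_n^2$, with $c_0>0$ independent of $\varepsilon$.

By (18) and Markov's inequality, the last term of (16) is at most $c_0a_n^2/2$ with probability at least $1-C\varepsilon^2$. So $\|G\|\|\hat f\|\ge c_0a_n^2/2$ with probability at least $1-C\varepsilon^2-o(1)$. Since $\|G\|=O_p(a_n)$ for each fixed $\varepsilon$, and $\varepsilon$ is arbitrary, $a_n/\|\hat f\|=O_p(1)$. ∎

## D General symmetric perturbation sets

*Proof of Proposition 9.* The derivation of (2) and (3) holds with $N(p)$ replaced by $h_{\mathcal B}(p-e_y)$. This function is convex and symmetric on $\Delta_y$. It is therefore smallest at $u_y$ and largest at the vertices, so $\omega\ge0$.

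If $\omega=0$, the function is constant, which gives the stated formula for $L_y$. The constant is nonnegative because $\mathcal B$ is invariant under transpositions. Now $F$ is entropy plus a nonnegative constant, and the calibration argument of Appendix A.3 applies.

If $\delta\omega>\log r$, then $F(e_j)>F(u_y)$, so there is a nonuniform maximizer at $z=0$. All its permutations over the rivals are maximizers too. Their differences span $U_y$, and their average is $u_y$. Hence $\operatorname{conv}\mathcal M_y(0)$ contains a neighborhood of $u_y$ in $\Delta_y$, and (15) holds with $B=0$.

The collapsed-phase proofs in Appendix C use the loss only through (15) and the identity $\phi_y(t\xi_y)=\phi_y(0)-t$. They therefore apply unchanged.

Finally, (9) shows that $\sum_j\eta_j\Pi_j$ is invertible on $V$ for $\eta$ near $\mathbf 1/k$. Put

$$
v_y=\alpha\,\Pi_y\Big(\sum_j\eta_j\Pi_j\Big)^{-1}(\eta-\mathbf 1/k).
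$$

For $\eta$ close enough to $\mathbf 1/k$, we have $|v_y|\le\rho$ and $\sum_y\eta_y(g_y+v_y)=0$. Averaging (15) over $y$ with weights $\eta_y$ shows that zero minimizes $R_\eta$. ∎
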